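# Degeneracy of information bottleneck in repeated-label scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Information bottleneck (IB) compresses a random variable $X$ into a representation $T$ that keeps information about a label $Y$, usually by maximizing $I(Y;T)-\beta I(X;T)$. If $X$ determines $Y$, this problem is *degenerate* at $\beta=1$: the predictions $p(y|t)$ made by optimal representations fill a set of full dimension. We ask which other joint distributions are degenerate, and find all of them for finite label sets. Up to three simple modifications, they come from datasets in which every input carries $n$ independently drawn labels, and the degeneracy occurs at $\beta=1/n$. The IB curve then has a linear segment, which spans exactly the values of the true input–label mutual information that the data cannot rule out. We establish three caveats for these scenarios: (1) the IB Lagrangian cannot explore the segment, whose largest possible height with $m$ classes is of order $\log(1+m/n^2)$; (2) at every interior point of the segment, any prescribed predictions occur in some optimal solution; and (3) for $n\ge2$, successive layers of a network cannot occupy different points of the segment.

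## 1 Introduction

The *information bottleneck* (IB) method (Tishby et al., 1999) looks for a summary $T$ of an input $X$ that is useful for predicting an output $Y$. Any $T$ satisfying the Markov condition $Y-X-T$ is called a bottleneck variable. The best prediction available at each level of compression defines the *IB curve*,
$$F(r):=\sup\{I(Y;T): I(X;T)\le r\}.$$
This curve is concave. Points on it are usually found by maximizing the *IB Lagrangian*,
$$\mathcal L^\beta(T):=I(Y;T)-\beta I(X;T),$$
whose maximizers lie where the curve meets its supporting line of slope $\beta$.

Kolchinsky, Tracey and Van Kuyk (2019) identified three caveats that arise when $Y=f(X)$. The curve is then $\min\{r,H(Y)\}$, so varying $\beta$ does not explore it. Trivial solutions are optimal along its whole length. Finally, the layers of an accurate classifier cannot trade prediction for compression. They also noted that a training set in which each input appears once is deterministic whatever the true distribution may be, and they gave disagreement among human labelers as an example of a non-deterministic problem.

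The first two caveats have a common source. At $\beta=1$, *every* stochastic function of $f(X)$ is optimal, so optimality places no restriction on the prediction $p(y|t)$. We call an IB problem *degenerate* if its optimal predictions fill a set of positive volume (Section 2 gives the definition).

In this paper we ask whether anything other than determinism can make IB degenerate. Our main result, Theorem 5, shows that there is essentially one other cause: labeling each input the same finite number of times. In particular, if the distributions $p(\cdot|x)$ affinely span the probability simplex, degeneracy is possible only at
$$\beta=1,\ \tfrac12,\ \tfrac13,\ \dots$$
Deterministic scenarios are the first member of this sequence. Each of the three caveats has a counterpart when there are $n$ labels per input:

1. The IB curve has a linear segment of slope $1/n$, which the Lagrangian cannot explore. With $m$ classes its height is at most $\log(1+2m/n^2)$, and this is sharp up to a universal constant for all $m$ and $n$. Making the segment short can therefore take on the order of $\sqrt m$ labels per input.
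2. Any predictions chosen in advance are made, with positive probability, by an optimal variable at any interior point of the segment.
3. For $n\ge 2$, two layers of a network that both lie on the segment make identical predictions.

Linear segments of the IB curve have been found before. Decomposable distributions have one of slope 1 (Witsenhausen and Wyner, 1975; Agmon, 2023). Benger et al. (2023) showed that Hamming channels have one despite their full support, although only finitely many predictions are optimal there. Rodríguez Gálvez et al. (2020) studied objectives that can explore linear segments. These works do not address which problems have a full-dimensional set of optimal predictions.

The calculation in Section 3 is a form of the correspondence between IB and multinomial mixture models due to Slonim and Weiss (2002). It is also close to the role of conditional independence in Gray and Wyner (1974) and Wyner (1975). Our contributions are the converse, the size of the segment, and the consequences for IB.

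The converse rests on an identity whose lattice case is known in geometric modeling as *strict linear precision* (Garcia-Puente and Sottile, 2010; Clarke and Cox, 2020). Clarke and Cox conjectured that only products of simplices have this property, and derived the planar case from Graf von Bothmer et al. (2010). Our argument covers the lattice case, but IB requires more: the exponents are arbitrary real numbers and $X$ may be continuous, so the lattice itself must be deduced.

The size of the segment is a moment-matching problem of the kind used in entropy estimation (Jiao et al., 2015; Wu and Yang, 2016). Ahdritz et al. (2024) study what repeated labels reveal about label entropy. For two classes, Hernández (2026) relates the ambiguity in mutual information to polynomial approximation of the binary entropy. Classical approximation of $x\log x$, applied to each class, gives an upper bound $O(m/n^2)$. A square-root threshold for entropy appears, up to logarithms and in a different model, in Bun et al. (2018). We obtain matching bounds for all $m$ and $n$.

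All of our results concern global optima. We classify degenerate problems, and do not attempt to classify every linear segment.

In the next section we define degeneracy and repeated-label scenarios. Section 3 finds the linear segment, and Sections 4, 5 and 6 treat the three caveats. Section 7 gives the converse, and Section 8 works through an example. The two longer proofs are in the Appendices.

## 2 Supervised classification with repeated labels

Throughout, $Y$ takes values in a finite set $\mathcal Y$ of $m$ classes, each of positive probability, and is not independent of $X$. The variables $X$ and $T$ take values in arbitrary standard Borel spaces. Logarithms are natural, and $0^0=1$.

Let $\mathcal S$ be the simplex of distributions on $\mathcal Y$, and write $w_x:=p(\cdot|x)\in\mathcal S$. Let $A$ be the affine hull of the support of the law of $w_X$, and let $d\ge1$ be its dimension. The *decoder* of a bottleneck variable is $\rho_t:=p(\cdot|T=t)$. Since $\rho_T=\mathbb E[w_X|T]$, decoders lie in the polytope $P:=A\cap\mathcal S$.

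For $\beta>0$, let $D_\beta\subseteq P$ be the closure of the union, over all maximizers $T$ of $\mathcal L^\beta$, of the support of the law of $\rho_T$. We say that IB is **degenerate at $\beta$** if $D_\beta$ has positive $d$-dimensional volume.

Two classes are *duplicates* if their coordinates are proportional on $A$, or equivalently if they induce the same conditional law of $X$. Merging duplicates leaves every $I(Y;T)$ unchanged and transforms $A$ by an affine bijection. We therefore assume that there are no duplicates. At most one class then has a probability that does not depend on $x$. We call this class *blank*, and write $\mathcal C$ for the set of the other classes.

Now consider a dataset in which each input is labeled $n$ times. The true label distribution of a random input is a random point $\rho\in\mathcal S$, whose law $\mu$ we call the *prior*. The labels are drawn independently from $\rho$, and $N_y$ counts the votes for class $y$. Under the training distribution, $X$ is a training example and $Y$ is one of its labels, chosen uniformly. Thus $p(y|X)=N_y/n$, and in the limit of many examples $N$ is a mixture of multinomials. We call this an **$n$-label scenario**. The case $n=1$ is $Y=f(X)$.

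For the converse we must also allow a blank class, and several labeling tasks with disjoint sets of classes. Partition $\mathcal C$ into blocks $\mathcal C_1,\dots,\mathcal C_k$, each of size at least two. Fix positive integers $n_1,\dots,n_k$ and $\beta>0$, and put
$$P_0:=\Big\{\rho\in\mathcal S:\sum_{y\in\mathcal C_j}\rho_y=\beta n_j\ \text{ for all }j\Big\}.$$
For $\rho\in P_0$, let $q_\rho$ be the law of the count vector obtained by drawing $n_j$ labels from each $\mathcal C_j$, all independently, with probabilities $\rho_y/(\beta n_j)$. We call $(X,Y)$ a **repeated-label scenario of slope $\beta$** if
$$N:=\big(p(y|X)/\beta\big)_{y\in\mathcal C}\quad\text{has law}\quad q_\mu:=\int q_\rho\,\mu(d\rho)$$
for some prior $\mu$ on $P_0$. An $n$-label scenario has $k=1$, no blank, and $\beta=1/n$.

The law $p_N$ of $N$ does not usually determine the prior. We write
$$\mathcal M:=\{\mu: q_\mu=p_N\}$$
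for the set of *compatible* priors. In an $n$-label scenario, the functions $\rho\mapsto q_\rho(N)$ are the Bernstein basis of the polynomials of degree at most $n$ on $\mathcal S$. Thus $\mathcal M$ consists of the priors with given moments up to degree $n$. In general these functions are products of Bernstein polynomials, so they are still linearly independent.

The mixtures $q_\mu$ form a compact convex set $K$. We call the scenario **regular** if $p_N$ is an interior point of $K$, within the affine space of signed measures of mass one on count vectors.

**Lemma 1.** *If a repeated-label scenario is not regular, then all priors in $\mathcal M$ are supported in the zero set of a single nonzero polynomial on $P_0$.*

*Proof.* A supporting hyperplane of $K$ at $p_N$ gives a nonzero function $g$ such that $\mathbb E_{p_N}g=0$ and $\mathbb E_{q_\rho}g\ge0$ for all $\rho$. The polynomial $\rho\mapsto\mathbb E_{q_\rho}g$ is nonzero by linear independence. It is nonnegative, and it integrates to zero against every $\mu\in\mathcal M$. ∎

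Any prior whose support has positive volume therefore gives a regular scenario. Deterministic scenarios are regular, since for $n=1$ every law of $N$ is a mixture.

Regularity also makes our results exact for finite datasets. If $p_N$ is interior to $K$, then by Hoeffding's inequality so is the empirical law of the count vectors, except with probability exponentially small in the number of examples. The rate depends on the prior, on $m$ and on $n$.

## 3 The IB curve when each input has several labels

For a prior $\mu\in\mathcal M$, let
$$J(\mu):=H(Y)-\int H(\rho)\,\mu(d\rho).$$
If $\mu$ were the true prior, $J(\mu)$ would be the mutual information between an input and a fresh label. Since $\mathcal M$ is convex and weakly compact, $J(\mathcal M)$ is a closed interval.

**Theorem 1.** *In a repeated-label scenario of slope $\beta$, the laws of the decoders of the maximizers of $\mathcal L^\beta$ are exactly the priors in $\mathcal M$. These maximizers fill a segment of the IB curve of slope $\beta$, possibly a single point, on which $I(Y;T)$ ranges over $J(\mathcal M)$.*

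*Proof.* We have $\log q_\rho(N)=\sum_{y\in\mathcal C}N_y\log\rho_y+a(N)$ for a function $a$ that does not involve $\rho$. Every bottleneck variable satisfies $\mathbb E[N_y|T]=(\rho_T)_y/\beta$. Hence
$$H(N|T)+\mathbb E\,D_{\mathrm{KL}}(p_{N|T}\|q_{\rho_T})=-\mathbb E\log q_{\rho_T}(N)=\frac{H(Y|T)}{\beta}+\text{const},$$
where the constant does not depend on $T$. Since $N$ is a function of $X$, we also have $I(X;T)=H(N)-H(N|T)+I(X;T|N)$. Combining these gives
$$\mathcal L^\beta(T)=\text{const}-\beta\,I(X;T|N)-\beta\,\mathbb E\,D_{\mathrm{KL}}(p_{N|T}\|q_{\rho_T}).\tag{1}$$

Given $\mu\in\mathcal M$, draw $T\in P_0$ from the posterior $q_\rho(N)\mu(d\rho)/p_N(N)$. Then $T$ has law $\mu$, and $N$ has conditional law $q_T$, so $\rho_T=T$. Both penalties in (1) vanish, and $T$ is a maximizer.

Both penalties must therefore vanish for every maximizer. Averaging $p_{N|T}=q_{\rho_T}$ over $T$ shows that the law of $\rho_T$ belongs to $\mathcal M$. Finally, $I(Y;T)$ is the value of $J$ at that law. ∎

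The segment thus spans the values of the true mutual information that are compatible with the data. Points above it report more prediction than any compatible population allows. For $n=1$ every prior with the correct mean is compatible, so $J(\mathcal M)=[0,H(Y)]$. This recovers the increasing part of the deterministic IB curve.

## 4 Issue 1: The linear segment can persist until $n$ is of order $\sqrt m$

In an $n$-label scenario, the whole segment is optimal at $\beta=1/n$, and none of its interior points is optimal for any other $\beta$. The importance of this gap depends on its size. Let $G(m,n)$ be the supremum of the height of the segment over $n$-label scenarios with $m$ classes. The corresponding width is $nG(m,n)$.

**Theorem 2.** *For all $m\ge2$, $n\ge1$ and $0<\delta\le1/4$,*
$$\frac{1}{(1+3\delta)(1+11\delta)}\log\Big(1+\frac{\delta^2m}{66\,n^2}\Big)\ \le\ G(m,n)\ \le\ \log\Big(1+\frac{2m}{n^2}\Big).$$
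*The lower bound holds with equiprobable classes.*

The proof is in Appendix B. Taking $\delta=1/4$, and using $\log(1+cx)\ge c\log(1+x)$ for $0\le c\le1$, gives
$$G(m,n)\asymp\log(1+m/n^2)$$
with universal constants. Taking $\delta$ small shows that $G(m,n)/\log(m/n^2)\to1$ as $m/n^2\to\infty$. Regular scenarios have the same supremum, since mixing a fraction $\epsilon$ of the uniform prior into all compatible priors retains at least $1-\epsilon$ of the height.

For example, with $n\approx m^a$ labels per input and $a<1/2$, the segment can cover a fraction $1-2a-o(1)$ of the range $[0,\log m]$. To guarantee a height of at most $\epsilon$, for small $\epsilon$, on the order of $\sqrt{m/\epsilon}$ labels are necessary and sufficient.

The squared-IB functional $I(Y;T)-\beta I(X;T)^2$ of Kolchinsky et al. does explore the segment. It selects the rate $1/(2n\beta)$ whenever that rate lies on it. As we show next, however, fixing the rate leaves the solution far from determined.

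## 5 Issue 2: Every prediction occurs in an optimal solution

One might hope that disagreement among labelers would lead IB to group the classes that labelers confuse. On the segment, optimality does not exclude any grouping.

**Theorem 3.** *In a regular repeated-label scenario of slope $\beta$, the segment has positive length and $D_\beta=P=P_0$. For each interior point of the segment there is an $\epsilon>0$ with the following property: for every probability measure $\nu$ on $P$, some optimal variable at that point has a decoder law $\mu\ge\epsilon\nu$.*

*Proof.* Every count vector has positive probability, so $P=P_0$. Since $p_N$ is interior to $K$, there is an $\epsilon_0>0$ such that $(p_N-\epsilon_0q_\nu)/(1-\epsilon_0)\in K$ for every $\nu$. Write this law as $q_{\bar\nu}$, where $\bar\nu$ depends only on $q_\nu$. Then
$$\mu_\nu:=\epsilon_0\nu+(1-\epsilon_0)\bar\nu\in\mathcal M.$$
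By Theorem 1, $D_\beta=P$.

Suppose that $J$ is constant on $\mathcal M$. Comparing $\mu_\nu$ with $\mu_{\nu'}$ shows that $\int H\,d\nu=\int H\,d\nu'$ whenever $q_\nu=q_{\nu'}$. Every finite signed measure that annihilates the finitely many functions $\rho\mapsto q_\rho(N)$ then annihilates $H$, so $H$ lies in their span. This is impossible, because $H$ has unbounded derivative along an edge of $P$. The segment therefore has positive length.

Let $u$ be interior to $J(\mathcal M)$. Since $J$ is bounded, there is an $\alpha>0$ such that $(u-\alpha J(\mu_\nu))/(1-\alpha)\in J(\mathcal M)$ for every $\nu$. Choose $\mu'\in\mathcal M$ attaining this value. The prior $\alpha\mu_\nu+(1-\alpha)\mu'$ is compatible, has $J=u$, and dominates $\alpha\epsilon_0\nu$. ∎

For instance, take any two classes, however rarely they are confused. At every interior point of the segment of a regular $n$-label scenario, some optimal variable has a state that predicts those two classes with probability one half each. The data limit only how often that state is used.

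## 6 Issue 3: No trade-off among layers along the segment

When $n=1$, a network can move down the segment from layer to layer by erasing the label with increasing probability. With two or more labels per input, no such network exists.

**Theorem 4.** *Consider an $n$-label scenario with $n\ge2$, and layers satisfying $Y-X-T_1-T_2$. If $T_1$ and $T_2$ both lie on the segment, then $\rho_{T_1}=\rho_{T_2}$ almost surely. In particular, they lie at the same point.*

*Proof.* The Markov condition gives $\rho_{T_2}=\mathbb E[\rho_{T_1}|T_2]$, so
$$\mathbb E\|\rho_{T_1}-\rho_{T_2}\|^2=\mathbb E\|\rho_{T_1}\|^2-\mathbb E\|\rho_{T_2}\|^2.$$
Both decoder laws belong to $\mathcal M$, so they have the same second moments. The right side is therefore zero. ∎

No assumption about classification error is needed here. If a layer lies on the segment, any later layer that compresses further must either be suboptimal or leave the segment's range of rates.

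## 7 No other scenario is degenerate

We now state the main result. It makes no assumption about how the joint distribution was produced.

**Theorem 5.** *Let $X$ be arbitrary, let $Y$ be finite with duplicate classes merged, and let $\beta>0$. The following are equivalent:*

1. *IB is degenerate at $\beta$.*
2. *$D_\beta=P$.*
3. *$(X,Y)$ is a regular repeated-label scenario of slope $\beta$.*

Theorem 3 shows that (3) implies (2), and (2) clearly implies (1). The remaining implication is proved in Appendix A. There we continue the self-consistent IB equations to complex decoders. This forces a certain determinant to be constant, which in turn forces $P$ to be a product of simplices. The integers $n_j$ arise as orders of zeros of entire functions.

Theorem 5 has three immediate consequences. First, a joint distribution is degenerate for at most one $\beta$, since that $\beta$ must be the smallest positive value of $p(y|x)$ with $y\in\mathcal C$. Second, if $d=m-1$, there is one block and no blank, so $\beta=1/n$. Third, if $p(y|x)>0$ everywhere, then IB is never degenerate, although its curve may contain linear segments.

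The hypothesis of positive volume cannot be relaxed to dimension $d-1$. Let $m\ge3$, and let $X$ determine the label except for arbitrary input-dependent noise between two of the classes, so that $d=m-1$. Merge these two classes to obtain a deterministic label $Y'$. Every stochastic function of $Y'$ has $I(Y;T)=I(X;T)$ and is optimal at $\beta=1$. The resulting decoders fill a simplex of dimension $d-1$, whatever the noise.

## 8 An example: two labelers and three inputs

Take three equiprobable inputs whose pairs of binary labels are $\{0,0\}$, $\{0,1\}$ and $\{1,1\}$. Write $\theta=\rho_1$, and let $h$ be the binary entropy function. The compatible priors are those with $\mathbb E\theta=1/2$ and $\mathbb E\theta^2=1/3$. Three of them are listed below, with the position of the corresponding optimal variable in nats.

| Prior on $\theta$ | $I(X;T)$ | $I(Y;T)$ |
|---|---|---|
| Mass $\frac12$ at each of $\frac12\pm\frac1{2\sqrt3}$ | 0.298 | 0.177 |
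| Uniform on $[0,1]$ | 0.330 | 0.193 |
| Masses $\frac16,\frac23,\frac16$ at $0,\frac12,1$ | 0.405 | 0.231 |

The first and last priors are the Gauss and Simpson quadrature rules. They give the two ends of the segment, by a classical argument (Karlin and Studden, 1966). Interpolate $h$ by a polynomial of degree at most three at the nodes of either rule, matching first derivatives at the interior nodes. By symmetry the interpolant is quadratic, so its mean is the same under all compatible priors. Since $h''''<0$, the interpolation error formula places the Gauss interpolant above $h$ and the Simpson interpolant below it.

Between the two ends,
$$F(r)=\frac r2+\frac16\log\frac{32}{27}.$$
The left end is a noisy binary code. The right end reveals the label of a unanimous input with probability $1/2$, and otherwise abstains. By Theorem 4, no processing of the right-end solution reaches any other point of the segment.

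## 9 Conclusion

The degeneracy of IB in deterministic scenarios belongs to a discrete family. Up to duplicate classes, a blank class and multiple tasks, the family consists of the regular scenarios with $n$ labels per input. In each of them the optimal solutions at $\beta=1/n$ correspond to the populations that could have produced the data. The linear part of the IB curve therefore measures what the labels leave unidentified. Collecting more labels shortens it, but in the worst case only once their number reaches the square root of the number of classes.

## References

- S. Agmon. The information bottleneck's ordinary differential equation: first-order root-tracking for the IB. arXiv:2306.09790, 2023.
- G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.
- E. Benger, S. Asoodeh, J. Chen. The cardinality bound on the information bottleneck representations is tight. arXiv:2305.07000, 2023.
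- M. Bun, R. Kothari, J. Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *STOC*, 2018.
- P. Clarke, D. A. Cox. Moment maps, strict linear precision, and maximum likelihood degree one. *Adv. Math.*, 2020. arXiv:1810.03672.
- L. Garcia-Puente, F. Sottile. Linear precision for parametric patches. *Adv. Comput. Math.*, 2010. arXiv:0706.2116.
- H.-C. Graf von Bothmer, K. Ranestad, F. Sottile. Linear precision for toric surface patches. *Found. Comput. Math.*, 2010. arXiv:0806.3230.
- R. M. Gray, A. D. Wyner. Source coding for a simple network. *Bell Syst. Tech. J.*, 1974.
- P. Harremoës, N. Tishby. The information bottleneck revisited or how to choose a good distortion measure. *ISIT*, 2007.
- D. G. Hernández. When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578, 2026.
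- J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- S. Karlin, W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.
- A. Kolchinsky, B. D. Tracey, S. Van Kuyk. Caveats for information bottleneck in deterministic scenarios. *ICLR*, 2019. arXiv:1808.07593.
- B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.
- B. Rodríguez Gálvez, R. Thobaben, M. Skoglund. The convex information bottleneck Lagrangian. *Entropy*, 2020. arXiv:1911.11000.
- N. Slonim, Y. Weiss. Maximum likelihood and the information bottleneck. *NIPS*, 2002.
- N. Tishby, F. C. Pereira, W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.
- H. S. Witsenhausen, A. D. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.
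- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

## Appendix A: Degeneracy implies repeated labels

We first prove two auxiliary theorems and then deduce Theorem 5. For $w,\rho\in\mathcal S$, write
$$\rho^{w/\beta}:=\prod_y\rho_y^{w_y/\beta}\in[0,1].$$

### A.1 One equation for all optimal decoders

The first theorem combines the self-consistent IB equations (Tishby et al., 1999; Harremoës and Tishby, 2007) with the uniqueness of fitted mixture likelihoods (Lindsay, 1983). Its point is that one measure $c$ serves all maximizers.

**Theorem 6.** *Suppose that $D_\beta$ contains a strictly positive vector. Then there is a finite measure $c$, with the same null sets as the law of $w_X$, such that for every maximizer $T$ and almost every $t$, the law of $w_X$ given $T=t$ is $\rho_t^{w/\beta}c(dw)$. Moreover,*
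$$\int w\,\rho^{w/\beta}\,c(dw)=\rho\tag{A1}$$
*for all $\rho\in D_\beta$.*

*Proof.* For a probability measure $\mu$ on $\mathcal S$, define
$$Z_\mu(w):=\int\rho^{w/\beta}\mu(d\rho),\qquad\Psi(\mu):=-\mathbb E\log Z_\mu(w_X)\in[0,\infty].$$

Let $T$ have decoder law $\mu$ and $I(X;T)<\infty$. The Markov condition gives $H(Y|T)=-\beta\,\mathbb E\log\rho_T^{w_X/\beta}$. Since this is finite and $p_{T|X}\ll p_T$, we have $Z_\mu(w_X)>0$ almost surely. Put $g_x(dt):=\rho_t^{w_x/\beta}p_T(dt)/Z_\mu(w_x)$. Then
$$\mathcal L^\beta(T)=H(Y)-\beta\Psi(\mu)-\beta\,\mathbb E\,D_{\mathrm{KL}}(p_{T|X}\|g_X).\tag{A2}$$

Conversely, given any $\mu$ with $\Psi(\mu)<\infty$, draw $T\in\mathcal S$ from $\rho^{w_X/\beta}\mu(d\rho)/Z_\mu(w_X)$. Using $\mu$ in place of the marginal of $T$, and $T$ in place of its decoder, gives
$$I(X;T)\le\mathbb E\log T^{w_X/\beta}+\Psi(\mu),\qquad H(Y|T)\le-\beta\,\mathbb E\log T^{w_X/\beta}.$$
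The first bound shows that the expectation is finite. Together they give $\mathcal L^\beta(T)\ge H(Y)-\beta\Psi(\mu)$.

Comparing with (A2), every maximizer has $p_{T|X}=g_X$, and its decoder law minimizes $\Psi$. By strict concavity of the logarithm, all minimizers of $\Psi$ share the same $Z_\mu=:Z$ almost surely. Set $c(dw):=p(dw)/Z(w)$, where $p(dw)$ is the law of $w_X$. Bayes' rule gives the stated conditional law.

By hypothesis, some maximizer has a strictly positive decoder with positive probability. For such a decoder, $\rho^{w/\beta}\ge(\min_y\rho_y)^{1/\beta}$ and $\int\rho^{w/\beta}c(dw)=1$. Hence $c$ is finite.

Finally, $\rho_T=\mathbb E[w_X|T]$ gives (A1) at almost every decoder of every maximizer. Both sides of (A1) are continuous in $\rho$ by dominated convergence, so it holds on $D_\beta$. ∎

### A.2 Solving the equation

**Theorem 7.** *Let $c$ be a finite positive measure on $\mathcal S$ whose support has affine hull $A$, of dimension at least one. Assume that $A$ contains a strictly positive vector and that no two coordinates are proportional on $A$. Suppose that (A1) holds on a subset of $P=A\cap\mathcal S$ of positive volume.*

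*Then there are blocks $\mathcal C_j$ and positive integers $n_j$ such that $P=P_0$. For every $\rho\in P$, the vector $N=(w_y/\beta)_{y\in\mathcal C}$ has law $q_\rho$ under $\rho^{w/\beta}c(dw)$.*

*Proof.* As before, $\mathcal C$ is the set of coordinates that are not constant on $A$. Write $\langle u,v\rangle:=\sum_{y\in\mathcal C}u_yv_y$, without complex conjugation. Let $V\subset\mathbb R^{\mathcal C}$ be the space of directions of $A$, and let $W:=V^\perp$. The all-ones vector belongs to $W$. No coordinate vector belongs to $W$, because no coordinate in $\mathcal C$ is constant. A subscript $\mathbb C$ denotes complexification.

*Step 1: continuation to complex decoders.* A blank class contributes a constant factor to $\rho^{w/\beta}$. Let $c'$ be $c$ multiplied by this factor, and define
$$\Phi(\lambda):=\int w\,e^{\langle w,\lambda\rangle/\beta}\,c'(dw),\qquad\lambda\in\mathbb C^{\mathcal C}.$$
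This map is entire, since $c'$ is finite and compactly supported. On the set $P^\circ$ of strictly positive points of $A$, equation (A1) reads
$$\Phi(\lambda(\rho))=\rho,\qquad\text{where }\lambda_y(\rho)=\log\rho_y.\tag{A3}$$
Both sides are real analytic on the connected set $P^\circ$, and $P\setminus P^\circ$ has volume zero. So (A3) holds on all of $P^\circ$, and hence in a complex neighborhood of it.

Let $U$ be the complement in $A_{\mathbb C}$ of the hyperplanes $\{\rho_y=0\}$, $y\in\mathcal C$. This set is path connected. By the identity theorem, (A3) remains valid when the logarithms are continued along any path in $U$ that starts in $P^\circ$.

*Step 2: for each $y\in\mathcal C$, there is a point $z^y\in P$ whose only zero coordinate is $y$.* The hyperplanes are distinct, because no two coordinates are proportional. We can therefore choose $z\in A_{\mathbb C}$ with $z_y=0$ and all other coordinates nonzero. Choose $v\in V$ with $v_y=1$, and continue (A3) along $z+tv$ as a small real $t$ decreases to $0$.

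Along this path $\operatorname{Re}\lambda_y\to-\infty$, while $\operatorname{Im}\lambda_y$ is constant and the other logarithms converge. Since $w_y\ge0$, dominated convergence gives
$$z=\int_{\{w_y=0\}}w\,f(w)\,c'(dw)$$
for a bounded complex function $f$. For each $y'\ne y$ we have $z_{y'}\neq0$. Hence some $w$ in the support of $c$ has $w_y=0$ and $w_{y'}>0$. Averaging these points over $y'$ gives $z^y$.

*Step 3: a determinant with no zeros in $U$.* For a vector $u$, define a symmetric bilinear form on $W_{\mathbb C}$ by
$$B_u(g,g'):=\sum_{y\in\mathcal C}u_y\,g_y\,g'_y.$$
Identify $B_u$ with its matrix in a fixed real basis of $W$. Then $Q(\rho):=\det B_\rho$ is a polynomial on $A_{\mathbb C}$.

Suppose that $\rho\in U$ and that $g\in W_{\mathbb C}$ lies in the kernel of $B_\rho$. The vector $v:=(\rho_yg_y)_{y\in\mathcal C}$ is orthogonal to $W$, so $v\in V_{\mathbb C}$. The derivative of $\lambda(\rho)$ in the direction $v$ is $g$. Differentiating (A3) in this direction gives
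$$v=\frac1\beta\int w\,\langle w,g\rangle\,e^{\langle w,\lambda(\rho)\rangle/\beta}\,c'(dw).$$
For every $w\in A$, we have $w-\rho\in V_{\mathbb C}$, and so
$$\langle w,g\rangle=\langle\rho,g\rangle=\sum_{y\in\mathcal C} v_y=0.$$
Thus $v=0$, and therefore $g=0$. This shows that $Q$ has no zeros in $U$.

*Step 4: the determinant is constant.* By Step 3 and the Nullstellensatz, every irreducible factor of $Q$ is a scalar multiple of some $\rho_y$ with $y\in\mathcal C$. On the other hand, $B_{z^y}$ is positive semidefinite on $W$, and $B_{z^y}(g,g)=0$ forces $g$ to vanish outside coordinate $y$. Since $W$ contains no coordinate vector, $B_{z^y}$ is positive definite. Hence $Q(z^y)>0$, and $\rho_y$ does not divide $Q$. It follows that $Q$ is a nonzero constant.

*Step 5: $P$ is a product of simplices.* Fix $\rho\in P^\circ$ and $v\in V$. The matrix $B_\rho$ is positive definite, and $B_{\rho+tv}=B_\rho+tB_v$. By Step 4,
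$$\det\big(I+t\,B_\rho^{-1/2}B_vB_\rho^{-1/2}\big)=1\qquad\text{for all }t.$$
A real symmetric matrix whose eigenvalues all vanish is zero, so $B_v=0$.

Since this holds for every $v\in V$, the coordinatewise product of any two vectors in $W$ is orthogonal to $V$, and so lies in $W$. Thus $W$ is a subalgebra of $\mathbb R^{\mathcal C}$ that contains the constants. Such a subalgebra consists of all functions constant on the blocks of some partition $\mathcal C_1,\dots,\mathcal C_k$. No block is a singleton, since $W$ contains no coordinate vector. Therefore $P$ is the subset of $\mathcal S$ on which each block has a fixed total mass $s_j>0$.

*Step 6: the counts are integers.* Put $n_j:=s_j/\beta$, so that $\sum_{y\in\mathcal C_j}N_y=n_j$ on the support of $c$. Summing the coordinates of (A1) gives $\int\rho^{w/\beta}c(dw)=1$ on $P^\circ$. For $\lambda\in\mathbb R^{\mathcal C}$, substitute
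$$\rho_y=\frac{s_je^{\lambda_y}}{\sum_{y'\in\mathcal C_j}e^{\lambda_{y'}}},\qquad y\in\mathcal C_j.$$
With $c'':=c'\prod_js_j^{n_j}$, we obtain
$$\int e^{\langle N,\lambda\rangle}\,c''(dw)=\prod_j\Big(\sum_{y\in\mathcal C_j}e^{\lambda_y}\Big)^{n_j}.\tag{A4}$$

Set one coordinate of $\lambda$ in block $j$ equal to $t$, and all others to zero. The left side is then an entire function $\chi(t)$. For real $t$ it is a positive multiple of $(e^t+a)^{n_j}$, where $a=|\mathcal C_j|-1>0$. Hence
$$\frac{\chi'(t)}{\chi(t)}=\frac{n_je^t}{e^t+a}$$
as meromorphic functions. The residue at $t=\log a+i\pi$ is $n_j$. It is also the order of a zero of $\chi$, so $n_j$ is a positive integer.

We can now expand the right side of (A4) by the multinomial theorem. By uniqueness of Laplace transforms, $c''$ is supported on the integer count vectors and gives each the product of its multinomial coefficients. Consequently
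$$\rho^{w/\beta}c(dw)=\prod_j\prod_{y\in\mathcal C_j}(\rho_y/s_j)^{N_y}\,c''(dw)$$
is the law $q_\rho$. ∎

### A.3 Proof of Theorem 5

Suppose that IB is degenerate at $\beta$. Then $D_\beta$ contains a strictly positive vector, so Theorem 6 applies. The measure $c$ has the same support as the law of $w_X$, and $A$ contains the strictly positive vector $p_Y$. Hence Theorem 7 applies as well.

For any maximizer $T$, the law of $N$ given $T$ is therefore $q_{\rho_T}$. Averaging over $T$ shows that $(X,Y)$ is a repeated-label scenario of slope $\beta$, and that every optimal decoder law belongs to $\mathcal M$. If the scenario were not regular, Lemma 1 would place $D_\beta$ in the zero set of a nonzero polynomial, which has volume zero. ∎

## Appendix B: The height of the linear segment

We prove Theorem 2. By Theorem 1,
$$G(m,n)=\sup\Big\{\int H\,d\mu-\int H\,d\nu\Big\},$$
where $\mu$ and $\nu$ range over priors on $\mathcal S$ with equal moments up to degree $n$. Both bounds use the representation
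$$\phi(x):=-x\log x=\int_0^\infty\Big(\frac{x}{x+s}-\frac{x}{1+s}\Big)ds,\qquad0\le x\le1.\tag{A5}$$

### B.1 Upper bound

For $n=1$ the bound follows from $0\le H\le\log m$, so let $n\ge2$. Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of the first kind, and put
$$R(x):=\tfrac12\big(1+\mathrm{Ch}_n(1-2x)\big).$$
Then $0\le R\le1$ on $[0,1]$. All derivatives of $\mathrm{Ch}_n$ at $1$ are nonnegative, and the first two are $n^2$ and $n^2(n^2-1)/3$. For $s\ge0$, it follows that
$$R(-s)\ge1+n^2s+\tfrac13n^2(n^2-1)s^2\ge(1+n^2s/2)^2.$$

Define
$$\mathcal E(x):=\int_0^\infty\frac{x}{x+s}\,\frac{R(x)}{R(-s)}\,ds\ \ge0.$$
By (A5),
$$\phi(x)-\mathcal E(x)=\int_0^\infty\Big(\frac{x\,(R(-s)-R(x))}{(x+s)R(-s)}-\frac x{1+s}\Big)ds.$$
The integrand is a polynomial in $x$ of degree at most $n$, and the integral converges for every $x\in[0,1]$. So $\phi-\mathcal E$ is a polynomial of degree at most $n$. Its contribution to the entropy is the same under $\mu$ and $\nu$, which gives $G(m,n)\le\max_\rho\sum_y\mathcal E(\rho_y)$.

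Concavity gives $\sum_y\rho_y/(\rho_y+s)\le m/(1+ms)$. Put $\kappa:=2m/n^2$, substitute $t=n^2s/2$, and integrate by parts:
$$\sum_y\mathcal E(\rho_y)\le\int_0^\infty\frac{\kappa\,dt}{(1+\kappa t)(1+t)^2}=\int_0^\infty\log(1+\kappa t)\,\frac{2\,dt}{(1+t)^3}\le\log(1+\kappa).$$
The last step is Jensen's inequality, since $2(1+t)^{-3}$ is a probability density with mean one. ∎

### B.2 Lower bound

We first construct two priors on $[0,1]$ with a prescribed mean. Priors of this kind also appear in Wu and Yang (2016). We then combine them by stick-breaking, which matches moments exactly on the simplex. Write
$$\gamma:=\frac1{(1+3\delta)(1+11\delta)},\qquad\eta:=\frac{\delta^2}{4n^2},\qquad h(x)=\phi(x)+\phi(1-x).$$

**Lemma 2.** *For each $v\in(0,1/2]$, there are probability measures $\mu_v,\nu_v$ on $[0,1]$, with mean $v$ and equal moments up to degree $n$, such that*
$$\int h\,d\mu_v-\int h\,d\nu_v\ge\gamma\,v\log\Big(1+\frac\eta{3v}\Big).$$

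*Proof.* Let $L:=2n$, let $\xi_j:=\sin^2\!\big(j\pi/(2L)\big)$ for $1\le j\le L$, and let $u(x):=\prod_j(1-x/\xi_j)$. Since $\xi_j\ge j^2/L^2$, we have $\sum_j1/\xi_j\le2L^2$. Comparing roots and slopes at zero gives
$$x\,u(x)=\frac{\sin\psi\,\sin L\psi}{4L},\qquad x=\sin^2(\psi/2).$$
The derivative of $xu(x)$ at $\xi_j$ therefore has absolute value $1/2$ for $j<L$, and $1$ for $j=L$. We will also use
$$(1+\delta)e^{2\delta^2}\le\frac1{(1-\delta)(1-2\delta^2)}\le1+3\delta.\tag{A6}$$

Put $b:=\delta/L^2$, so that $\eta=\delta b$, and let $0<a\le\eta$. The polynomial
$$\omega(x):=x(x-a)(1-x/b)\,u(x)$$
has the simple roots $0<a<b<\xi_1<\dots<\xi_L=1$. Let $\sigma$ be the signed measure that gives mass $1/\omega'(z)$ to each root $z$. By partial fractions,
$$\int\frac{\sigma(dx)}{t-x}=\frac1{\omega(t)}.$$
Expanding at $t=\infty$ shows that $\sigma$ annihilates polynomials of degree at most $L+1$. Together with (A5), this gives
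$$\int\phi\,d\sigma=\int_0^\infty\frac{s\,ds}{\omega(-s)}=\int_0^\infty\frac{ds}{(s+a)(1+s/b)\,u(-s)}\ge\frac{\log(1+\eta/a)}{1+3\delta}.$$
For the inequality we kept only $s\le\eta$, where $1+s/b\le1+\delta$ and $u(-s)\le e^{2\delta^2}$, and used (A6). Since $L$ is even, $\omega<0$ on $(1,\infty)$, and in the same way
$$\int\phi(1-x)\,\sigma(dx)=-\int_0^\infty\frac{s\,ds}{\omega(1+s)}\ge0.$$

The positive and negative parts $\sigma^\pm$ have the same mass and the same first moment, which we call $M$. The masses of $\sigma$ at $0$ and $b$ are negative, so $\sigma^+$ is supported on $a$ and some of the $\xi_j$. The contribution of $a$ to $M$ is
$$\frac{1}{(1-a/b)\,u(a)}\le\frac1{(1-\delta)(1-2\delta^2)}\le1+3\delta.$$
Since $a<b\le\delta\xi_j$, the remaining contributions total at most
$$\sum_j\frac{2b\,\xi_j}{(\xi_j-a)(\xi_j-b)}\le\frac{2b}{(1-\delta)^2}\sum_j\frac1{\xi_j}\le8\delta.$$
Thus $M\le1+11\delta$.

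Because $\sigma^+$ is supported in $[a,1]$, the measures $(a/M)\sigma^\pm$ have mass at most one. Complete both to probability measures by adding the same mass at $0$. They then have mean $a$ and equal moments up to degree $n$, and their integrals of $h$ differ by at least $\gamma a\log(1+\eta/a)$.

If $v\le\eta$, take $a=v$. If $v>\eta$, take $a=\eta$ and mix both measures with a point mass at $1$ to raise the mean to $v$. The original measures keep weight $(1-v)/(1-\eta)\ge1/2$, so the difference is at least
$$\tfrac12\gamma\eta\log2\ \ge\ \tfrac13\gamma\eta\ \ge\ \gamma v\log\Big(1+\frac\eta{3v}\Big).\qquad∎$$

To finish, let $S_1=1$, and let $S_2,\dots,S_m$ be independent, with $S_l$ drawn from $\mu_{1/l}$. Define a random point of the simplex by
$$\rho_l:=S_l\prod_{i>l}(1-S_i),\qquad 1\le l\le m,$$
and call its law $\mu$. Define $\nu$ in the same way from the measures $\nu_{1/l}$.

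A monomial in $\rho$ of degree at most $n$ has degree at most $n$ in each $S_l$. Hence $\mu$ and $\nu$ have equal moments up to degree $n$. Under both priors, $\mathbb E\prod_{i>l}(1-S_i)=l/m$, so every class has probability $1/m$. The chain rule for entropy gives
$$H(\rho)=\sum_{l=2}^m h(S_l)\prod_{i>l}(1-S_i).$$
With $\alpha:=\eta/6$, independence and Lemma 2 now yield
$$\int H\,d\mu-\int H\,d\nu\ \ge\ \frac\gamma m\sum_{l=2}^m\log(1+2\alpha l)\ \ge\ \frac\gamma m\sum_{l=1}^m\log(1+\alpha l)\ \ge\ \gamma\log\big(1+\alpha\,(m!)^{1/m}\big).$$
The second inequality uses $1+4\alpha\ge(1+\alpha)(1+2\alpha)$, which holds because $\alpha\le1/2$. The third uses the convexity of $t\mapsto\log(1+e^t)$. Since $(m!)^{1/m}\ge m/e$ and $24e<66$, the last expression is at least
$$\gamma\log\Big(1+\frac{\delta^2m}{66\,n^2}\Big).$$
This completes the proof of Theorem 2. ∎
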